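# Multichannel Sequential Detection with Non-i.i.d. Data: A Short Proof of Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal may be present in an unknown subset of several independent data streams, each of which follows a general non-i.i.d. model. A theorem of Fellouris and Tartakovsky states that the generalized and the mixture sequential likelihood ratio tests are asymptotically optimal for this problem. The optimality covers the first $r$ moments of the sample size when the normalized log-likelihood ratios converge $r$-completely. It covers all moments when the log-likelihood ratios have independent increments and obey the strong law of large numbers. We give a short, self-contained proof of both statements. The lower bound comes from a change of measure at one deterministic time, so no running maximum has to be controlled. For independent increments, one inequality between two tail probabilities of the sample size replaces renewal theory, and the weak law of large numbers turns out to be enough.

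**Index Terms.** Asymptotic optimality, complete convergence, generalized likelihood ratio, mixture test, multichannel detection, sequential testing.

## I. Introduction

Radar receivers, sensor networks and intrusion monitors watch many data streams at once, usually without knowing which streams a signal would affect. Such a system must decide whether any signal is present, using few observations and keeping both error probabilities small. The observations within a stream are often dependent or nonstationary, so an i.i.d. theory does not suffice.

For two simple hypotheses, Lai [2] proved the asymptotic optimality of Wald's test [3] in non-i.i.d. models under an $r$-quick convergence condition. Tartakovsky, Li and Yaralov [4] treated multichannel systems with a single affected channel. Fellouris and Tartakovsky [1] allowed any class of affected subsets, and studied the Generalized Sequential Likelihood Ratio Test (G-SLRT) and its mixture counterpart (M-SLRT). Their main theorem gives optimality of the first $r$ moments under $r$-complete convergence [1, Theorems 4.2 and 5.1]. A companion result gives optimality of all moments when the log-likelihood ratios (LLRs) have independent increments and satisfy the strong law [1, Theorems 4.3 and 5.1].

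The lower bound in [1] rests on a change of measure at the stopping time, imported from [5]. This brings in the running maximum of the LLR, which a further lemma controls through almost sure convergence. Tartakovsky's later treatment [6, Section 3] follows the same route, and the running maximum also appears in the i.i.d. converse of Li and Tan [7]. For independent increments, [1] additionally uses a multidimensional renewal lemma and uniform integrability.

Our goal is to prove these theorems without those tools. We make three simplifications.

1. The event that a test has reached a given decision by time $n$ is observable at time $n$. We therefore change measure at $n$, and only one value of the LLR enters the lower bound.
2. For independent increments, we bound the probability that the test runs beyond $t$ by a small multiple of the probability that it runs beyond $t/m$, plus an exponentially small term. Summing over $t$ gives every moment with the sharp constant.
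3. A single bound on the continuation region covers both tests under all hypotheses. No auxiliary stopping times or separate cases are needed.

Several ingredients are classical. The inequality in the first step is the one behind the strong converse to Stein's lemma [8, Ch. 4]. Related fixed-time arguments are used for error exponents by Lalitha and Javidi [9] and by Forré [10, Appendix A.3]. The second step adapts the good-$\lambda$ method of Burkholder and Gundy [11], and the use of independent blocks to bound a sample size goes back to Stein [12]. The error bounds follow Wald [3], as they do in [1]. The tail sum in the $r$-complete case is a shortened form of the one in [1]. No result from these works is assumed below.

Section II sets up the problem, and Section III proves the lower bound. Section IV defines the tests and shows that they attain it. Section V gives a model that satisfies the weak law but not the strong law, and Section VI concludes.

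## II. Problem Formulation

There are $K$ independent channels. The process $(X_t^k)_{t\ge1}$ observed in channel $k$ has law $\mathsf P_0^k$ in the absence of a signal and law $\mathsf P_1^k$ in its presence. These laws are equivalent on $\sigma(X_1^k,\dots,X_t^k)$ for each $t$. Let $Z_t^k$ be the LLR of $\mathsf P_1^k$ to $\mathsf P_0^k$ on this $\sigma$-algebra, with $Z_0^k=0$. Let $\mathscr F_t$ be generated by all observations up to time $t$.

Write $\mathsf P_0$ for the joint law when no channel is affected, and $\mathsf P^{\mathcal A}$ for the joint law when exactly the channels in $\mathcal A$ are affected. By independence,

$$
\Lambda_t^{\mathcal A}:=\frac{d\mathsf P^{\mathcal A}}{d\mathsf P_0}\Big|_{\mathscr F_t}=e^{Z_t^{\mathcal A}},\qquad Z_t^{\mathcal A}:=\sum_{k\in\mathcal A}Z_t^k .
$$

Fix any nonempty class $\mathcal P$ of nonempty subsets of $\{1,\dots,K\}$. A sequential test consists of an $\{\mathscr F_t\}$-stopping time $\tau$ and an $\mathscr F_\tau$-measurable decision $d\in\{0,1\}$, made on $\{\tau<\infty\}$. The decision $d=1$ declares a signal. For $\alpha,\beta\in(0,1)$, let

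$$
\mathcal C_{\alpha,\beta}=\Big\{(\tau,d):\ \mathsf P_0(d=1)\le\alpha,\ \ \max_{\mathcal A\in\mathcal P}\mathsf P^{\mathcal A}(d=0)\le\beta\Big\}.
$$

We let $\alpha_{\max}=\max(\alpha,\beta)\to0$, with no restriction on the relative rates of $\alpha$ and $\beta$.

Our basic assumption is a weak law of large numbers. For each $k$ there are $I_0^k,I_1^k\in(0,\infty)$ such that

$$
\frac{Z_t^k}{t}\to I_1^k\ \text{ in }\mathsf P_1^k\text{-probability},\qquad
-\frac{Z_t^k}{t}\to I_0^k\ \text{ in }\mathsf P_0^k\text{-probability}. \tag{1}
$$

Put $I_i^{\mathcal A}=\sum_{k\in\mathcal A}I_i^k$ for $i=0,1$.

To treat all hypotheses together, fix the true law $\mathsf P$, with expectation $\mathsf E$. The following table defines the correct decision $j$, an error level $\gamma$ and a finite set $\mathcal Q$ of rival laws. It also defines a process $L^{\mathsf Q}$ and a rate $I^{\mathsf Q}$ for each rival $\mathsf Q$.

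| True law $\mathsf P$ | $j$ | $\gamma$ | Rivals $\mathsf Q\in\mathcal Q$ | $L_t^{\mathsf Q}$ | $I^{\mathsf Q}$ |
|---|---|---|---|---|---|
| $\mathsf P^{\mathcal A}$, for one $\mathcal A\in\mathcal P$ | $1$ | $\alpha$ | $\mathsf P_0$ | $Z_t^{\mathcal A}$ | $I_1^{\mathcal A}$ |
| $\mathsf P_0$ | $0$ | $\beta$ | $\mathsf P^{\mathcal A}$, for all $\mathcal A\in\mathcal P$ | $-Z_t^{\mathcal A}$ | $I_0^{\mathcal A}$ |

Set

$$
h=|\log\gamma|,\qquad I=\min_{\mathsf Q\in\mathcal Q}I^{\mathsf Q}.
$$

In both rows, $L_t^{\mathsf Q}$ is the LLR of $\mathsf P$ to $\mathsf Q$ on $\mathscr F_t$, and (1) gives $L_t^{\mathsf Q}/t\to I^{\mathsf Q}$ in $\mathsf P$-probability. Also, every test in $\mathcal C_{\alpha,\beta}$ satisfies

$$
\mathsf P(d=1-j)\le\alpha_{\max},\qquad \mathsf Q(d=j)\le\gamma\quad\text{for all }\mathsf Q\in\mathcal Q. \tag{2}
$$

## III. Asymptotic Lower Bounds on the Sample Size

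We first show that no test in the class can be substantially faster than $h/I$.

**Theorem 3.1.** *If (1) holds, then for every $q>0$,*

$$
\inf_{(\tau,d)\in\mathcal C_{\alpha,\beta}}\mathsf E[\tau^q]\ \ge\ (h/I)^q\,(1+o(1))\qquad\text{as }\alpha_{\max}\to0 .
$$

*Proof.* Choose a rival $\mathsf Q$ with $I^{\mathsf Q}=I$ and write $L=L^{\mathsf Q}$. Fix $\varepsilon\in(0,1/2)$ and let $n=\lfloor(1-2\varepsilon)h/I\rfloor$. For any test in $\mathcal C_{\alpha,\beta}$, the event

$$
G=\{\tau\le n,\ d=j,\ L_n\le(1-\varepsilon)h\}
$$

belongs to $\mathscr F_n$. Hence, by (2),

$$
\mathsf P(G)=\int_G e^{L_n}\,d\mathsf Q\le e^{(1-\varepsilon)h}\gamma=\gamma^\varepsilon,
$$

and so

$$
\mathsf P(\tau\le n)\le\alpha_{\max}+\gamma^\varepsilon+\mathsf P\big(L_n>(1-\varepsilon)h\big).
$$

The right side is the same for all tests. It tends to zero because $L_n/h\to1-2\varepsilon$ in probability. Now use $\mathsf E[\tau^q]\ge n^q\,\mathsf P(\tau>n)$ and let $\varepsilon\downarrow0$. ∎

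## IV. The Generalized and Mixture Sequential Likelihood Ratio Tests

Fix positive weights $(p_{\mathcal A})_{\mathcal A\in\mathcal P}$, with sum $p$ and minimum $p_*$. Let the test statistic be either

$$
S_t=\max_{\mathcal A\in\mathcal P}p_{\mathcal A}\Lambda_t^{\mathcal A}
\qquad\text{or}\qquad
S_t=\sum_{\mathcal A\in\mathcal P}p_{\mathcal A}\Lambda_t^{\mathcal A},
$$

and define

$$
T=\inf\{t\ge1:\ S_t\notin(p_*\beta,\ p/\alpha)\},\qquad
D=\begin{cases}1,& S_T\ge p/\alpha,\\ 0,& S_T\le p_*\beta.\end{cases} \tag{3}
$$

The maximum with $p_{\mathcal A}\equiv1$ gives the G-SLRT, and the sum with $p=1$ gives the M-SLRT. In both cases the thresholds are exactly those chosen in [1]. The maximum with general weights gives the weighted G-SLRT.

### A. Error Control

The next lemma holds without any convergence assumption. It controls the errors, and it shows that sampling continues only while the evidence against some rival is insufficient.

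**Lemma 4.1.** *The test $(T,D)$ belongs to $\mathcal C_{\alpha,\beta}$. Moreover, with $c=\log(p/p_*)$,*

$$
\{T>t\}\subset\bigcup_{\mathsf Q\in\mathcal Q}\{L_t^{\mathsf Q}<h+c\},\qquad t\ge1. \tag{4}
$$

*Proof.* On $\{T=t,D=1\}$ we have $1\le(\alpha/p)\sum_{\mathcal A}p_{\mathcal A}\Lambda_t^{\mathcal A}$. On $\{T=t,D=0\}$ we have $\Lambda_t^{\mathcal A}\le\beta$ for each $\mathcal A\in\mathcal P$. Integrate each inequality over its event with respect to $\mathsf P_0$, and sum over $t$. This gives

$$
\mathsf P_0(D=1)\le\frac{\alpha}{p}\sum_{\mathcal A\in\mathcal P}p_{\mathcal A}\mathsf P^{\mathcal A}(D=1)\le\alpha,\qquad
\mathsf P^{\mathcal A}(D=0)\le\beta .
$$

Next, $p_*\max_{\mathcal A}\Lambda_t^{\mathcal A}\le S_t\le p\max_{\mathcal A}\Lambda_t^{\mathcal A}$. On $\{T>t\}$ it follows that

$$
-|\log\beta|-c<\max_{\mathcal A\in\mathcal P}Z_t^{\mathcal A}<|\log\alpha|+c .
$$

The right inequality gives (4) when $\mathsf P=\mathsf P^{\mathcal A}$, and the left one gives it when $\mathsf P=\mathsf P_0$. ∎

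### B. Asymptotic Optimality Under $r$-Complete Convergence

A sequence $Y_t$ converges *$r$-completely* to $y$ under $\mathsf P$ if

$$
\sum_{t\ge1}t^{r-1}\,\mathsf P(|Y_t-y|>\varepsilon)<\infty\qquad\text{for every }\varepsilon>0 .
$$

For $r\ge1$ the probabilities are summable, so $Y_t\to y$ in probability. This mode of convergence is also preserved by finite sums: if a sum of at most $K$ terms deviates from its limit by more than $\varepsilon$, then some term deviates by more than $\varepsilon/K$.

We can now prove the main theorem of [1].

**Theorem 4.1.** *Let $r\ge1$, and suppose that the limits in (1) hold $r$-completely. Then for every $0<q\le r$, as $\alpha_{\max}\to0$,*

$$
\mathsf E_0[T^q]\sim\left(\frac{|\log\beta|}{\min_{\mathcal A\in\mathcal P}I_0^{\mathcal A}}\right)^{q}\sim\inf_{(\tau,d)\in\mathcal C_{\alpha,\beta}}\mathsf E_0[\tau^q], \tag{5}
$$

*and, for every $\mathcal A\in\mathcal P$,*

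$$
\mathsf E^{\mathcal A}[T^q]\sim\left(\frac{|\log\alpha|}{I_1^{\mathcal A}}\right)^{q}\sim\inf_{(\tau,d)\in\mathcal C_{\alpha,\beta}}\mathsf E^{\mathcal A}[\tau^q]. \tag{6}
$$

*Proof.* By Theorem 3.1 and Lemma 4.1, it is enough to prove

$$
\mathsf E[T^q]\le(h/I)^q\,(1+o(1)). \tag{7}
$$

Fix $\theta\in(0,1)$ and let $n=\lceil(h+c)/(\theta I)\rceil$. By (4),

$$
\{T>t\}\subset\bigcup_{\mathsf Q\in\mathcal Q}\{L_t^{\mathsf Q}<\theta It\},\qquad t\ge n. \tag{8}
$$

Put $\Delta_t=(t+1)^q-t^q=O(t^{q-1})$. Every random variable $U$ with values in $\{1,2,\dots,\infty\}$ satisfies

$$
\mathsf E[U^q]=\sum_{t\ge0}\Delta_t\,\mathsf P(U>t)\le n^q+\sum_{t\ge n}\Delta_t\,\mathsf P(U>t). \tag{9}
$$

Therefore

$$
\mathsf E[T^q]\le n^q+\sum_{\mathsf Q\in\mathcal Q}\sum_{t\ge1}\Delta_t\,\mathsf P(L_t^{\mathsf Q}<\theta It).
$$

The double sum does not depend on $\alpha$ or $\beta$. It is finite because $q\le r$ and $L_t^{\mathsf Q}/t$ converges $r$-completely to $I^{\mathsf Q}>\theta I$. Since $n\sim h/(\theta I)\to\infty$, letting $\theta\uparrow1$ proves (7). ∎

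**Remark 4.1.** Beyond (1), the proof uses the summability of lower deviations only. The theorem therefore also holds under the left-tail conditions noted in [1].

### C. Asymptotic Optimality Under Independent Increments

When the LLR increments are independent, no rate of convergence is required. The following theorem contains the corresponding statements of [1], which assume that the limits in (1) hold almost surely.

**Theorem 4.2.** *Suppose that (1) holds, and that each $Z^k$ has independent increments under both $\mathsf P_0^k$ and $\mathsf P_1^k$. Then (5) and (6) hold for every $q>0$.*

*Proof.* Again it is enough to prove (7). Keep $\theta$ and $n$ as above, so that (8) and (9) hold. Fix a positive integer $m$ with $\theta+2/m<1$, and write $s=\lfloor t/m\rfloor$. If $L_t^{\mathsf Q}<\theta It$, then at least one of the events

$$
B_t^{\mathsf Q}=\{L_s^{\mathsf Q}<-It/m\},\qquad
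H_t^{\mathsf Q}=\{L_t^{\mathsf Q}-L_s^{\mathsf Q}<(\theta+1/m)It\}
$$

occurs. Since $\mathsf E[\exp(-L_s^{\mathsf Q})]=1$, Markov's inequality gives $\mathsf P(B_t^{\mathsf Q})\le e^{-It/m}$. By (1), $(L_t^{\mathsf Q}-L_s^{\mathsf Q})/t$ converges in probability to $(1-1/m)I^{\mathsf Q}$, which exceeds $(\theta+1/m)I$. Hence

$$
\delta_n:=\sup_{t\ge n}\sum_{\mathsf Q\in\mathcal Q}\mathsf P(H_t^{\mathsf Q})\to0\qquad\text{as }n\to\infty .
$$

The event $\{T>t\}$ is contained in $\{T>s\}=\{mT>t\}$. The latter is determined by the LLR increments of the channels up to time $s$, so it is independent of each $H_t^{\mathsf Q}$. Thus (8) yields

$$
\mathsf P(T>t)\le\delta_n\,\mathsf P(mT>t)+|\mathcal Q|\,e^{-It/m},\qquad t\ge n. \tag{10}
$$

For any positive integer $N$, (10) also holds with $U=\min(T,N)$ in place of $T$. Indeed, both events are unchanged when $t<N$, and the left side is zero when $t\ge N$. Insert this bound in (9), and apply the equality in (9) to $mU$:

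$$
\mathsf E[U^q]\le n^q+\delta_n m^q\,\mathsf E[U^q]+C,\qquad C=|\mathcal Q|\sum_{t\ge0}\Delta_te^{-It/m}<\infty .
$$

For small $\alpha_{\max}$ we have $\delta_nm^q<1$. Since $\mathsf E[U^q]$ is finite, we may rearrange and then let $N\to\infty$, obtaining

$$
\mathsf E[T^q]\le\frac{n^q+C}{1-\delta_nm^q}\sim\Big(\frac{h}{\theta I}\Big)^q .
$$

Letting $\theta\uparrow1$ proves (7). ∎

**Remark 4.2.** This argument also avoids a gap in the arXiv version of [1]. The proof of Lemma 4.3 there bounds the probability that a unit rise takes more than $u$ steps by a constant times $\rho^u$. Here $\rho=\max_k\sup_t\mathsf E[\exp\{\lambda(\xi_t^k)^-\}]$, the $\xi_t^k$ are the increments, and $\lambda>0$. Since $\rho\ge1$, that bound does not decay and does not give the required uniform integrability. Theorem 4.2 shows that the optimality statements drawn from the lemma are nevertheless correct.

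**Remark 4.3.** Other thresholds need no new argument. The test that stops when $\log S_t\notin(-a,b)$ is the test (3) at levels $pe^{-b}$ and $e^{-a}/p_*$. Under the assumptions of either theorem, and for the same range of $q$, it therefore satisfies

$$
\mathsf E_0[T^q]\sim\Big(\frac{a}{\min_{\mathcal A\in\mathcal P}I_0^{\mathcal A}}\Big)^q,\qquad
\mathsf E^{\mathcal A}[T^q]\sim\Big(\frac{b}{I_1^{\mathcal A}}\Big)^q\qquad\text{as }\min(a,b)\to\infty .
$$

This recovers [1, Theorem 4.1]. It also gives (5) and (6) for all thresholds $a\sim|\log\beta|$ and $b\sim|\log\alpha|$ that keep the test in $\mathcal C_{\alpha,\beta}$.

## V. Example

The assumptions of Theorem 4.2 are strictly weaker than those of [1, Theorem 4.3]. Consider one channel with observations $X_t=(V_t,W_t)$, where all components are independent. Under hypothesis $i\in\{0,1\}$, let $V_t\sim\mathcal N(i,1)$. Let $W_t$ be Bernoulli, with success probability $\pi_t=[(t+2)\log(t+2)]^{-1}$ when $i=1$ and $\pi_te^{-t}$ when $i=0$. Then

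$$
Z_t-Z_{t-1}=V_t-\tfrac12+R_t,\qquad
R_t=tW_t+(1-W_t)\log\frac{1-\pi_t}{1-\pi_te^{-t}} .
$$

Under either hypothesis, $\mathsf E|R_t|\le t\pi_t+|\log(1-\pi_t)|\to0$. Thus (1) holds with $I_0=I_1=1/2$, and Theorem 4.2 gives optimality of all moments.

However, $\sum_t\pi_t=\infty$. When the signal is present, almost surely $W_t=1$ infinitely often, while $V_t/t\to0$. Hence $(Z_t-Z_{t-1})/t$ does not tend to zero, and the strong law fails.

## VI. Conclusion and Remarks

The first-order optimality of the G-SLRT and the M-SLRT follows from a change of measure at a fixed time, the inclusion (4) and the tail-sum formula (9). Under $r$-complete convergence, the tail sum is bounded by assumption. Under independent increments, it is bounded by a constant plus a vanishing fraction of the moment being estimated. The proof covers every class of affected subsets, arbitrary fixed positive weights, noninteger moments and arbitrary relative rates of the two error probabilities. As in [1], the number of channels is fixed and the results are of first order.
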